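# Efficient Algorithms for Universal Portfolios with Transaction Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Cover's Universal algorithm competes with the best constant rebalanced portfolio in hindsight, and Blum and Kalai showed that it still does so when every trade pays a proportional commission. Kalai and Vempala implemented it in polynomial time without commissions and left the case of commissions open. We give a polynomial-time approximation scheme for that case. Fix $\epsilon>0$, and let each stock have its own commission rate, at most $1/3$. On every market, with high probability, our algorithm earns nearly as much as the Universal algorithm would earn at $1+\epsilon$ times these rates. It therefore has logarithmic regret against every constant rebalanced portfolio paying the slightly higher rates. With $n$ stocks, its running time is $n^{O(1/\epsilon^2)}$ times a fixed polynomial. For rates at most $1/6$, a second algorithm runs in fixed polynomial time and replaces $1+\epsilon$ by a factor that tends to $2$ as the rates tend to zero. We also show that approximating the Universal algorithm's wealth in this sense, in time polynomial in $1/\epsilon$, is NP-hard.

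## 1. Introduction

A constant rebalanced portfolio (CRP) trades every day to restore a fixed division of its wealth among $n$ stocks. Cover's UNIVERSAL algorithm [4] spreads its money over all CRPs, and after $T$ days it trails the best of them by a factor of at most $(T+1)^{n-1}$. Since a CRP makes its profit by trading, it matters whether this guarantee survives when trading costs money. Blum and Kalai [3] showed that it does, but their implementation takes time exponential in $n$ in the worst case.

Without commissions, the wealth of a CRP is a log-concave function of its weights. Kalai and Vempala [9] used this to implement UNIVERSAL in polynomial time by a random walk, and they noted that their implementation does not cover transaction costs.

The obstacle appears already with two stocks. Suppose that one stays flat, the other rises by a small fraction $\xi$, and a CRP keeps weight $q$ in the second. After paying commission at rate $c$, the CRP has multiplied its wealth by
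$$1+\frac{\xi q}{1+a-aq},\qquad a=\frac{2c}{1-c}.$$
For small $\xi$, the logarithm of this factor is strictly *convex* in $q$. With many stocks, such days can encode a maximum cut problem.

Faster algorithms for markets without commissions have since been found [15, 7]. Work on commissions has studied less frequent rebalancing [6, 11] and penalties on changes of portfolio [14]. We know of no earlier polynomial-time algorithm with logarithmic regret against the best commission-paying CRP on all markets, even when that CRP is charged a constant multiple of the algorithm's rate.

Our main result gives such an algorithm for every multiple greater than one. Write $U(c)$ for the performance of UNIVERSAL when the vector of commission rates is $c$. For rates at most $1/3$ and any $\epsilon,\gamma\in(0,1)$, our algorithm pays rates $c$ and with high probability achieves
$$\text{performance}\ \ge\ (1-\gamma)\,U((1+\epsilon)c)\ \ge\ (1-\gamma)\,\frac{\text{performance of best CRP at rates }(1+\epsilon)c}{(5T+1)^{n-1}}.$$
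It runs in polynomial time for each fixed $\epsilon$. Prices are arbitrary and may fall to zero. The error represented by $\epsilon$ is proportional to the commissions that the benchmark actually pays. In particular, there is no fixed loss per day, which would accumulate even in a quiet market.

The idea is to bound the wealth of a CRP from below by a mixture of polynomially many log-concave functions. A CRP's daily return is the root of a one-dimensional equation. One Newton step for that equation gives a log-concave lower bound on the root, whatever slope is used in the step. The bound is nearly tight if the slope is nearly right. A single random sample of $O(1/\epsilon^2)$ stocks estimates the slopes well enough, on average, for the entire history. We then try all samples, as in the exhaustive sampling method of Arora, Karger and Karpinski [2].

Sections 4 and 5 give this algorithm. Section 6 gives the faster algorithm with a factor of about two, and Section 7 proves the hardness result.

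## 2. Notation and Definitions

A market is a sequence of nonzero price relative vectors $x_1,\dots,x_T\in\mathbb R_+^n$, with $n\ge2$. Inputs are rational and $T$ is known. Let $\Delta$ be the simplex of portfolios and $\mu$ the uniform distribution on it. We write $u\circ v$ and $u/v$ for coordinatewise products and quotients, and $z_+=\max(z,0)$.

Buying or selling a dollar's worth of stock $i$ costs $c_i\in[0,1)$. Let $\bar c=\max_i c_i$, which we assume is positive. *Holdings* are vectors $h\in\mathbb R_+^n$ of dollar amounts. An investor can trade from $h$ to $h'$, written $h\to h'$, if
$$\sum_i (h_i'-h_i)+\sum_i c_i|h_i'-h_i|\le0. \tag{1}$$
Any cash left over is ignored. The pairs $(h,h')$ satisfying (1) form a closed convex cone, so affordable trades can be scaled and pooled. A trade remains affordable if $h$ is increased or $h'$ is decreased.

Every strategy starts with holdings of its choice, worth at most one dollar. On day $t$ its holdings $h$ become $h\circ x_t$, and then it trades. Its *performance* is the total value of its holdings after the trade on day $T$.

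Consider a CRP $b\in\Delta$ on a day with price relatives $x$, and put
$$C(\rho)=\sum_i b_ic_i|\rho-x_i|,\qquad \Phi_b(\rho)=\sum_i b_i(\rho-x_i)+C(\rho).$$
Then $b\circ x\to\rho b$ exactly when $\Phi_b(\rho)\le0$. The function $\Phi_b(\rho)$ is linear in $b$. It is increasing in $\rho$, with slopes in $[1-\bar c,1+\bar c]$. Its root $f_c(b,x)$ is the CRP's return for the day, and
$$\frac{1-\bar c}{1+\bar c}\;b\cdot x\ \le\ f_c(b,x)\ \le\ b\cdot x. \tag{2}$$
The performance of the CRP is $W_c(b)=\prod_{t=1}^T f_c(b,x_t)$.

We use random walks only through the following standard result.

**Fact 1** ([1, 13]). *Let $K\subseteq\Delta$ be a polytope of positive measure given by rational inequalities. Let $g$ be log-concave on $K$, computable to any precision in polynomial time, with $|\log g|\le L$. With probability $1-\delta$, one can estimate $\int_K g\,d\mu$ within a factor $e^{\pm\eta}$, in time polynomial in the input length, $L$, $1/\eta$ and $\log(1/\delta)$.*

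## 3. Universal portfolios with commissions

**Definition 1 (UNIVERSAL [4, 3]).** Divide the initial dollar among all CRPs according to $\mu$, and let each pay its own commissions. The performance is
$$U(c)=\int_\Delta W_c(b)\,d\mu(b).$$

The next lemma is Blum and Kalai's argument, adapted to rates that depend on the stock. Let $\Delta_s=\{b\in\Delta: b_i\ge s/n\text{ for all }i\}$.

**Lemma 1.** *Suppose $\bar c\le2/3$. For $b,z\in\Delta$ and $0\le s\le1$,*
$$W_c((1-s)b+sz)\ge(1-s)^{5T}W_c(b).$$
*Consequently,*
$$U(c)\ge\frac{\max_b W_c(b)}{(5T+1)^{n-1}}\qquad\text{and}\qquad\int_{\Delta_s}W_c\,d\mu\ge(1-s)^{5T+n}\,U(c).$$

**Proof.** Fix a day, and let $\alpha=f_c(b,x)$ and $\kappa=(1-s)/(1+4s)$. The slope bounds and $\Phi_z(0)\le0$ give
$$\Phi_b(\kappa\alpha)\le-(1-\kappa)\alpha/3,\qquad \Phi_z(\kappa\alpha)\le5\kappa\alpha/3.$$
Since $(1-s)(1-\kappa)=5s\kappa$, linearity gives $\Phi_{(1-s)b+sz}(\kappa\alpha)\le0$. The mixed portfolio therefore returns at least $\kappa\alpha\ge(1-s)^5\alpha$. Multiplying over the days proves the first claim.

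The sets $(1-s)b+s\Delta$ increase with $s$ and have measure $s^{n-1}$. Hence
$$U(c)\ge W_c(b)\int_0^1(1-s)^{5T}\,d(s^{n-1})=W_c(b)\prod_{i=1}^{n-1}\frac{i}{5T+i}\ge\frac{W_c(b)}{(5T+1)^{n-1}}.$$
For the last claim, let $z$ be the uniform portfolio. The map $b\mapsto(1-s)b+sz$ takes $\Delta$ onto $\Delta_s$ and has Jacobian $(1-s)^{n-1}$. $\square$

## 4. An efficient algorithm

We will describe ideal holdings by integrals and estimate them with Fact 1. Errors in the estimates cause extra trades, so we first check that these are affordable.

**Lemma 2.** *Suppose $h_0$ is worth at most one dollar and $h_{t-1}\circ x_t\to e^{-\eta}h_t$ for every $t$. If each coordinate of $\tilde h_t$ is within a factor $e^{\pm\eta}$ of that of $h_t$, then an investor can hold $g_t=e^{-(3t+1)\eta}\tilde h_t$ at every time $t$. Moreover,*
$$e^{-(3T+2)\eta}h_T\le g_T\le h_T.$$

**Proof.** For every $t$ we have $e^{-(3t+2)\eta}h_t\le g_t\le e^{-3t\eta}h_t$. Thus $g_0\le h_0$, and
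$$g_{t-1}\circ x_t\ \ge\ e^{-(3t-1)\eta}\,h_{t-1}\circ x_t\ \to\ e^{-3t\eta}h_t\ \ge\ g_t. \qquad\square$$

In this section and the next, assume $\bar c\le1/3$ and $0<\epsilon<1$, and set
$$\theta=\epsilon/60,\qquad \ell=\lceil135/\epsilon\rceil+2,\qquad k=\ell^2.$$

The right derivative of $\Phi_b$ is
$$\sigma(\rho)=1+(b\cdot c)(2F(\rho)-1),\qquad\text{where}\quad F(\rho)=\sum_{i:\,x_i\le\rho}\frac{b_ic_i}{b\cdot c}.$$
We replace $b\cdot c$ by a guess $\Gamma$. We replace $F$ by the empirical distribution of $k$ stocks, after dropping that day's $\ell$ best and $\ell$ worst.

**Definition 2 (Credited return).** Let $0<\Gamma\le1/3$ and $J=(j_1,\dots,j_k)\in\{1,\dots,n\}^k$. Given $x$, let $N(\rho)$ be the number of indices $r$ with $x_{j_r}\le\rho$. Let $F_J(\rho)$ be $(N(\rho)-\ell)/(k-2\ell)$, clipped to $[0,1]$, and put
$$\hat\sigma(\rho)=1+\Gamma(2F_J(\rho)-1).$$
For a portfolio $b$ with positive coordinates, the credited return $\hat f_{\Gamma,J}(b,x)$ is defined by
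$$\log\hat f_{\Gamma,J}(b,x)=\inf_{\rho>0}\left[\log\rho-\frac{\Phi_b(\rho)}{\rho\,\hat\sigma(\rho)}\right]. \tag{3}$$

The price relatives divide $(0,\infty)$ into at most $n+1$ intervals. On each, the bracket has the form $\log\rho+A/\rho+B$, so (3) is computable in polynomial time.

The following lemma, proved in Section 5, contains everything we need about the credited return.

**Lemma 3.** *For every $x$, $\Gamma$ and $J$, and portfolios $b$ with positive coordinates:*

*(a) $\hat f_{\Gamma,J}(b,x)$ is log-concave in $b$.*

*(b) $e^{-3}f_c(b,x)\le\hat f_{\Gamma,J}(b,x)\le f_c(b,x)$.*

*(c) If $b\cdot c\le\Gamma\le(1+\theta)\,b\cdot c$, and the entries of $J$ are drawn independently with probabilities $b_jc_j/(b\cdot c)$, then*
$$\mathbb E_J\log\hat f_{\Gamma,J}(b,x)\ \ge\ \log f_{(1+\epsilon)c}(b,x).$$

Given $\gamma\in(0,1)$, put
$$s=\frac{\gamma}{3(5T+n)},\qquad \beta=\min\Big(\theta,\frac{\gamma}{3k}\Big),\qquad \eta=\frac{\gamma}{3(3T+2)}.$$
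Let $\Gamma$ range over $\bar c,\ \bar c/(1+\beta),\ \bar c/(1+\beta)^2,\dots$, and partition $\Delta_s$ into the slabs
$$B_\Gamma=\{b\in\Delta_s:\ \Gamma/(1+\beta)<b\cdot c\le\Gamma\}.$$
Since $b\cdot c\ge\bar cs/n$ on $\Delta_s$, only $O(\beta^{-1}\log(n/s))$ slabs are nonempty. We discard slabs of measure zero, and tuples $J$ containing a stock with $c_j=0$.

**Definition 3 (The algorithm).** For each slab and each tuple, define
$$w_{t,\Gamma,J}(b)=\prod_{r=1}^k\frac{b_{j_r}c_{j_r}}{\Gamma}\ \prod_{u=1}^t\hat f_{\Gamma,J}(b,x_u),
\qquad
h_t=\sum_{\Gamma,J}\int_{B_\Gamma}b\;w_{t,\Gamma,J}(b)\,d\mu(b).$$
At time $t$, estimate every coordinate of every integral within $e^{\pm\eta}$. Add the estimates to obtain $\tilde h_t$, and hold $e^{-(3t+1)\eta}\tilde h_t$.

If a failed estimate makes this trade unaffordable, the algorithm scales its target holdings down.

**Theorem 1.** *Let $\bar c\le1/3$ and $\epsilon,\gamma,\delta\in(0,1)$. On every market, with probability at least $1-\delta$, the algorithm pays commissions at rates $c$ and satisfies*
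$$(1-\gamma)\,U((1+\epsilon)c)\ \le\ \text{performance}\ \le\ U(c).$$
*Its running time is $n^{O(1/\epsilon^2)}$ times a polynomial in the input length, $1/\gamma$ and $\log(1/\delta)$.*

**Proof.** Regard $w_{t,\Gamma,J}(b)$ as the balance of an account invested in $b$. By Lemma 3(b), the account is never credited with more than its CRP earns after commissions. Hence
$$w_{t-1,\Gamma,J}(b)\;b\circ x_t\ \to\ w_{t,\Gamma,J}(b)\;b.$$
Pooling these trades gives $h_{t-1}\circ x_t\to h_t$.

For $b\in B_\Gamma$, the initial balances sum to
$$\sum_J w_{0,\Gamma,J}(b)=(b\cdot c/\Gamma)^k\in[1-\gamma/3,\,1].$$
So $h_0$ is worth at most one dollar, and by Lemma 3(b), $h_T$ is worth at most $U(c)$.

Divided by their sum, the initial balances are exactly the distribution of $J$ in Lemma 3(c). Jensen's inequality therefore gives
$$\sum_J w_{T,\Gamma,J}(b)\ \ge\ (1-\gamma/3)\exp\Big(\sum_{t=1}^T\mathbb E_J\log\hat f_{\Gamma,J}(b,x_t)\Big)\ \ge\ (1-\gamma/3)\,W_{(1+\epsilon)c}(b).$$
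This step uses only linearity of expectation across days. No tuple has to be accurate on every day.

Integrate over $\Delta_s$ and apply Lemma 1 at rates $(1+\epsilon)c$. It follows that $h_T$ is worth at least $(1-\gamma/3)^2U((1+\epsilon)c)$. Lemma 2 loses at most one more factor of $1-\gamma/3$, which proves the performance bounds when all estimates succeed.

Each day requires at most $n^{k+1}$ integrals per slab. Their integrands are log-concave by Lemma 3(a). By Lemma 3(b) and (2), their logarithms are polynomially bounded on $\Delta_s$. Fact 1 and a union bound finish the proof. $\square$

Combining Theorem 1 with Lemma 1, we get:

**Corollary 1.** *Under the assumptions of Theorem 1, with probability at least $1-\delta$,*
$$\max_b\log W_{(1+\epsilon)c}(b)-\log(\text{performance})\ \le\ (n-1)\log(5T+1)+\log\frac1{1-\gamma}.$$

## 5. The credited return

In this section we prove Lemma 3. Commissions may be driven by a few stocks with very large moves, which a small sample will usually miss and occasionally overweight. Dropping the extremes of the sample gives the one-sided *relative* error bounds that this situation requires.

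**Lemma 4.** *If $J$ is drawn as in Lemma 3(c), then for every $\rho$,*
$$\mathbb E\,(F_J(\rho)-F(\rho))_+\le\theta F(\rho),\qquad \mathbb E\,(F(\rho)-F_J(\rho))_+\le\theta(1-F(\rho)).$$

**Proof.** Let $q=F(\rho)$, so that $N=N(\rho)$ is binomial with parameters $k$ and $q$. Clipping to $[0,1]$ cannot increase the excess over $q$. Thus
$$(F_J(\rho)-q)_+\le\frac{(N-kq-\ell)_++2\ell q}{k-2\ell}.$$
Since $(z-\ell)_+\le z^2/(4\ell)$ and $\operatorname{Var}N\le kq$, the expectation is at most
$$\frac{kq/(4\ell)+2\ell q}{k-2\ell}=\frac{9q}{4(\ell-2)}\le\theta q.$$
The second inequality follows by applying the same argument to $k-N$. $\square$

**Proof of Lemma 3.** For fixed $\rho$, the bracket in (3) is affine in $b$, because $\hat\sigma$ does not depend on $b$. An infimum of affine functions is concave. This proves (a).

Now fix $b$. Let $\alpha=f_c(b,x)>0$, and write $\Lambda(\rho)$ for the bracket. Since $\Phi_b(\alpha)=0$, we have $\Lambda(\alpha)=\log\alpha$. This proves the upper bound in (b).

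For the lower bounds, note that $\sigma$ and $\hat\sigma$ are nondecreasing with values in $[2/3,4/3]$, and that
$$-\Phi_b(\rho)=\int_\rho^\alpha\sigma(u)\,du.$$

Suppose first that $\rho<\alpha/4$. Since $(z-1)/2\ge\log z$ for $z\ge4$,
$$\Lambda(\rho)\ge\log\rho+\tfrac12(\alpha/\rho-1)\ge\log\alpha.$$

Suppose instead that $\rho\ge\alpha/4$, and put $D(\rho)=\int_\rho^\alpha(\hat\sigma(\rho)-\sigma(u))\,du$. Then
$$\Lambda(\rho)=\log\rho+\frac\alpha\rho-1-\frac{D(\rho)}{\rho\,\hat\sigma(\rho)}\ \ge\ \log\alpha-\frac{D(\rho)}{\rho\,\hat\sigma(\rho)}. \tag{4}$$
We have $D(\rho)\le\frac23|\alpha-\rho|\le2\rho$, so $\Lambda(\rho)\ge\log\alpha-3$. This completes (b).

For (c), define
$$\bar D=\int_0^\alpha(\hat\sigma(u)-\sigma(u))_+\,du+\int_\alpha^\infty(\sigma(u)-\hat\sigma(u))_+\,du.$$
Because $\hat\sigma$ is nondecreasing, the first integral bounds $D(\rho)$ when $\rho\le\alpha$, and the second bounds it when $\rho>\alpha$. The two cases above therefore give
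$$\log\hat f_{\Gamma,J}(b,x)\ge\log\alpha-6\bar D/\alpha. \tag{5}$$

Write $\Gamma_0=b\cdot c$. Then
$$\hat\sigma-\sigma=2\Gamma(F_J-F)+(\Gamma-\Gamma_0)(2F-1).$$
Here $0\le\Gamma-\Gamma_0\le\theta\Gamma_0$ and $\Gamma\le2\Gamma_0$. Also $2F-1\le F$ and $1-2F\le1-F$. By Lemma 4,
$$\mathbb E(\hat\sigma-\sigma)_+\le5\theta\Gamma_0F,\qquad \mathbb E(\sigma-\hat\sigma)_+\le5\theta\Gamma_0(1-F).$$
Integrating,
$$\mathbb E\bar D\le5\theta\Gamma_0\Big(\int_0^\alpha F(u)\,du+\int_\alpha^\infty(1-F(u))\,du\Big)=5\theta\,C(\alpha).$$
With (5), this yields
$$\mathbb E\log\hat f_{\Gamma,J}(b,x)\ge\log\alpha-\frac{\epsilon\,C(\alpha)}{2\alpha}. \tag{6}$$

It remains to show that the higher rates cost at least this much. Let $\alpha'=f_{(1+\epsilon)c}(b,x)\le\alpha$. Both $\alpha+C(\alpha)$ and $\alpha'+(1+\epsilon)C(\alpha')$ equal $b\cdot x$. Since $C$ is $\bar c$-Lipschitz,
$$\epsilon\,C(\alpha)=(\alpha-\alpha')+(1+\epsilon)\big(C(\alpha)-C(\alpha')\big)\le2(\alpha-\alpha').$$
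The right side of (6) is thus at least $\log\alpha-(\alpha-\alpha')/\alpha$, which is at least $\log\alpha'$. $\square$

## 6. A faster algorithm

If the benchmark pays about twice our rates, no enumeration is needed. We run commission-free UNIVERSAL on an artificial market whose prices lie between the true selling and buying prices. Such *shadow prices* are a standard tool in mathematical finance [8, 10]. Here we choose them each day by a convex quadratic program.

**Theorem 2.** *Let $\bar c\le1/6$, $\lambda=2/(1-3\bar c)$ and $\gamma,\delta\in(0,1)$. There is an algorithm that pays rates $c$ and, on every market, with probability at least $1-\delta$, has performance at least*
$$(1-\gamma)\,\frac{1-\bar c}{1+\bar c}\;U(\lambda c).$$
*Its running time is polynomial in the input length, $1/\gamma$ and $\log(1/\delta)$.*

**Proof.** Take $s$ and $\eta$ as in Section 4. Starting from $p_0=\mathbf 1$, we will choose vectors $p_t$ in the box $\prod_i[1-c_i,1+c_i]$. Define
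$$y_t=x_t\circ p_t/p_{t-1},\qquad Q_t(b)=\prod_{u=1}^t b\cdot y_u,\qquad v_t=\int_{\Delta_s}b\,Q_t(b)\,d\mu,\qquad h_t=v_t/p_t.$$
The matrix $M=\int_{\Delta_s}bb^{\mathsf T}Q_{t-1}(b)\,d\mu$ does not depend on $p_t$. It satisfies $M\mathbf 1=v_{t-1}$ and $My_t=v_t$.

*Choosing the prices.* By Fact 1, compute a symmetric matrix $\tilde M$ whose entries are within $e^{\pm\eta/4}$ of those of $M$. Let $L=\operatorname{diag}(\tilde M\mathbf 1)-\tilde M$. Find $p$ in the box minimizing
$$y^{\mathsf T}Ly=\frac12\sum_{i,j}\tilde M_{ij}(y_i-y_j)^2,\qquad\text{where } y=x_t\circ p/p_{t-1}.$$
This convex quadratic program can be solved exactly in polynomial time [12]. If stock $i$ has price relative zero, then $p_i$ does not affect the objective, and we set $p_i=1+c_i$. Obtain $p_t$ by rounding $p$ within the box, with relative error $e^{\pm\eta/4}$, so that bit lengths stay polynomial.

*The trade is affordable.* Consider the trade from $(\tilde M\mathbf 1)\circ y/p$ to $(\tilde My)/p$. Its vector of net purchases is $d=-(Ly)/p$.

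For a stock with positive price relative, optimality forces $p_i=1+c_i$ when $d_i>0$, and $p_i=1-c_i$ when $d_i<0$. For a stock with price relative zero, $d_i\ge0$ and $p_i=1+c_i$. Therefore
$$\sum_i(d_i+c_i|d_i|)=p\cdot d=-\mathbf 1^{\mathsf T}Ly=0.$$

The starting holdings of this trade are within $e^{\pm\eta/4}$ of $h_{t-1}\circ x_t$. Its final holdings are within $e^{\pm3\eta/4}$ of $h_t$. Hence $h_{t-1}\circ x_t\to e^{-\eta}h_t$, and the final holdings can serve as $\tilde h_t$ in Lemma 2. The performance is at least
$$\frac{1-\gamma/3}{1+\bar c}\int_{\Delta_s}Q_T\,d\mu. \tag{7}$$

*Comparing the markets.* Fix $b\in\Delta_s$ and a day $t$. Let $m=b\cdot x_t$, let $b'=b\circ x_t/m$, and let $z=\log p_t-\log p_{t-1}$ coordinatewise. Then $|z_i|\le2c_i/(1-\bar c)$. By Jensen's inequality,
$$\log(b\cdot y_t)\ \ge\ \log m+b'\cdot z\ \ge\ \log m+b\cdot z-\frac{2\,C(m)}{(1-\bar c)\,m}.$$

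Let $\alpha=f_{\lambda c}(b,x_t)$, so that $m-\alpha=\lambda C(\alpha)$. Then
$$C(m)\le C(\alpha)+\bar c\,(m-\alpha)=\frac{1-\bar c}{2}(m-\alpha).$$
Since $(m-\alpha)/m\le\log(m/\alpha)$, we obtain $\log(b\cdot y_t)\ge\log\alpha+b\cdot z$.

Summed over the days, the terms $b\cdot z$ telescope to $b\cdot\log p_T\ge\log(1-\bar c)$. Thus $Q_T(b)\ge(1-\bar c)W_{\lambda c}(b)$. Substitute this in (7) and apply Lemma 1, noting that $\lambda\bar c\le2/3$. $\square$

## 7. The dependence on $\epsilon$

Without commissions, the performance of UNIVERSAL can be approximated in fully polynomial time. With commissions, the two-sided guarantee of Theorem 1 cannot be achieved in fully polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Theorem 3.** *Fix a rational rate $c\in(0,1/3)$, common to all stocks. Given a market, and $1/\epsilon$ in unary, it is NP-hard to output a number between $\frac12U((1+\epsilon)c)$ and $U(c)$.*

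**Proof.** Let $a=2c/(1-c)\in(0,1)$ and $\varphi(q)=q/(1+a-aq)$. On $(0,1]$, the function $\varphi$ is convex, with $0<\varphi'\le2$ and $(\log\varphi)''\le-(1-a^2)$. For a set $S$ of stocks with total weight $b(S)$, solving $\Phi_b=0$ gives
$$f_c(b,\mathbf 1_S)=\varphi(b(S)),\qquad f_c(b,\mathbf 1+\xi\mathbf 1_S)=1+\xi\varphi(b(S)).$$

We reduce from maximum cut. Given a graph with $N\ge2$ vertices and $E\ge1$ edges, create two stocks $i^+,i^-$ for each vertex $i$. The market has the following days:

1. For each vertex $i$, one day $\mathbf 1_{\{i^+,i^-\}}$.
2. For each edge $ij$, two days $\mathbf 1+\xi\mathbf 1_S$, with $S=\{i^+,j^-\}$ and $S=\{i^-,j^+\}$.

Let $q_i=b(\{i^+,i^-\})$, and let $H(b)$ be the sum of $\varphi(b(S))$ over the $2E$ edge days. Then
$$\log W_c(b)=\sum_i\log\varphi(q_i)+\xi H(b)+O(\xi^2E).$$

Let $K=\{b\in\Delta:q_i=1/N\text{ for all }i\}$. The vertices of $K$ choose one stock from each pair, and so correspond to cuts. Since $H$ is convex,
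$$\max_KH=2E\,\varphi(1/N)+g\cdot\mathrm{MAXCUT},\qquad g=\varphi(2/N)-2\varphi(1/N)\ge\frac{a}{2N^2}.$$

Any $b$ is within $\ell_1$ distance $d=\sum_i|q_i-1/N|$ of $K$, so $H(b)\le\max_KH+4Ed$. Strong concavity gives
$$\sum_i\log\varphi(q_i)\le N\log\varphi(1/N)-\frac{(1-a^2)d^2}{2N}.$$
Maximizing over $d$ for the upper bound, and using a vertex of $K$ for the lower bound, we find
$$\max_b\log W_c(b)=N\log\varphi(1/N)+\xi\max_KH+O(\xi^2NE^2).$$
The implied constant depends only on $c$. Choose $\xi$ inverse polynomial so that the error is below $\xi g/10$. An estimate of the left side within $\xi g/10$ then determines the maximum cut.

Raising the rate to $(1+\epsilon)c$ changes each daily log return by $O(\epsilon)$, by (2) and the slope bounds. Now repeat this market of $T$ days $R$ times, and let $Z$ be a number as in the theorem for the repeated market. By Lemma 1,
$$\frac{\log Z}{R}=\max_b\log W_c(b)+O\Big(\epsilon T+\frac{N\log(RT)}{R}\Big).$$
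Polynomially large $R$ and $1/\epsilon$ make this error smaller than $\xi g/10$. $\square$

## 8. Conclusion

Commissions destroy the log-concavity on which efficient universal portfolios rest. We have shown that a mixture of polynomially many log-concave functions recovers the wealth of every CRP at once, apart from any fixed fraction of its commissions. As a result, UNIVERSAL with proportional transaction costs has a polynomial-time approximation scheme.

We have not obtained a polynomial-time guarantee against CRPs paying exactly the same rates. Theorem 3 rules out computing UNIVERSAL's performance in that case unless $\mathrm{NP}\subseteq\mathrm{BPP}$, but it does not address strategies that may earn more than UNIVERSAL. The exponent in Theorem 1 is also far too large for practice. It would be interesting to know whether the factor of two in Theorem 2 can be lowered at a comparable running time.

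## References

[1] D. Applegate and R. Kannan. Sampling and integration of near log-concave functions. *STOC*, 1991.

[2] S. Arora, D. Karger and M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *Journal of Computer and System Sciences* 58, 1999.

[3] A. Blum and A. Kalai. Universal portfolios with and without transaction costs. *Machine Learning* 35, 1999.

[4] T. Cover. Universal portfolios. *Mathematical Finance* 1, 1991.

[5] T. Cover and E. Ordentlich. Universal portfolios with side information. *IEEE Transactions on Information Theory* 42, 1996.

[6] D. Helmbold, R. Schapire, Y. Singer and M. Warmuth. On-line portfolio selection using multiplicative updates. *Mathematical Finance* 8, 1998.

[7] R. Jézéquel, D. Ostrovskii and P. Gaillard. Efficient and near-optimal online portfolio selection. arXiv:2209.13932, 2022.

[8] E. Jouini and H. Kallal. Martingales and arbitrage in securities markets with transaction costs. *Journal of Economic Theory* 66, 1995.

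[9] A. Kalai and S. Vempala. Efficient algorithms for universal portfolios. *FOCS*, 2000; *Journal of Machine Learning Research* 3, 2002.

[10] J. Kallsen and J. Muhle-Karbe. On using shadow prices in portfolio optimization with transaction costs. *Annals of Applied Probability* 20, 2010.

[11] S. Kozat and A. Singer. Universal semiconstant rebalanced portfolios. *Mathematical Finance* 21, 2011.

[12] M. Kozlov, S. Tarasov and L. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics* 20, 1980.

[13] L. Lovász and S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. *FOCS*, 2006.

[14] G. Uziel and R. El-Yaniv. Online learning of commission avoidant portfolio ensembles. arXiv:1605.00788, 2016.

[15] J. Zimmert, N. Agarwal and S. Kale. Pushing the efficiency-regret Pareto frontier for online learning of portfolios and quantum states. *COLT*, 2022.
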